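\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short Proof of the Locality Bound for block-sparse Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-sparse tensor trains parametrize homogeneous polynomials in many variables.
G\"otte, Schneider and Trunschke bounded their block sizes independently of the dimension, provided that only nearby variables interact.
We give a short and self-contained proof of this theorem.
Each block size is the dimension of a span of coefficient polynomials, and locality forces all but a few of these polynomials to depend on the same few variables.
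The resulting two-term form of the bound also leads to the exact worst-case block sizes at every position of the train.
\end{abstract}

\section{Introduction}

Polynomial regression in high dimensions needs a compressed representation of the coefficients, and the tensor train format~\cite{Ose11} is a common choice.
For a homogeneous polynomial the components of the train can be taken block-sparse.
This structure comes from symmetric tensor networks in physics~\cite{SPV10}.
It was derived by linear algebra in~\cite{BGP21}, and another derivation is given in~\cite{FGRE22}.
The cost of the format is governed by the block sizes, which in general grow with the number of variables.

G\"otte, Schneider and Trunschke~\cite{GST21} applied the format to regression and showed that \emph{variable locality} stops this growth.
Their bound~\cite[Theorem~3.4]{GST21} is the main theoretical contribution of that paper, and their notion of locality has since been used in the numerical study~\cite{OSW24}.
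The original proof is the only one known to us.
It starts from the structure theorem of~\cite{BGP21}, sorts the interface polynomials on both sides of a cut, and analyses the rank of the resulting block staircase matrix.

We show that the sorting and the matrix analysis can both be dropped.
Expand the polynomial in the variables to the right of the cut.
Only a few monomials stay close to the cut, and the coefficients of all other monomials depend only on variables close to the cut.
Adding the two counts gives the bound with exactly the original constant.

The tools are elementary and have a history.
Describing ranks by spans of coefficients goes back to Nisan~\cite{Nis91}; see~\cite{GKST17} for products of univariate matrices and~\cite{Hac12} for the equivalent notion of minimal subspaces.
Our Lemma~\ref{lem:blocks} is this construction with the degrees recorded.
Bounding a rank by covering every term from the left or from the right is also classical.
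It is used for matrix product operators in~\cite{RLJS20} and, with a movable threshold as below, for set functions of bounded degree in~\cite{Kat26}.
Our contribution is to reduce the locality theorem to one such count.
None of the cited results is assumed in the proofs.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:theory} contains the complete proof.
Section~\ref{sec:further}, which that proof does not need, treats two points that are only indicated in~\cite{GST21}: the block sizes near the ends of the train, and polynomials that are not homogeneous.

\section{Notation}\label{sec:notation}

\subsection{Sets of Polynomials}

Let $g\ge1$ and let $W_g^d$ be the space of real homogeneous polynomials of degree $g$ in $x_1,\ldots,x_d$.
Angle brackets denote the linear span.
The number of monomials of degree $a$ in $n$ variables is
\[
    N(n,a)=\binom{n+a-1}{a},
\]
with $N(0,a)=0$ for $a\ge1$.
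It is nondecreasing in $n$, and Pascal's rule gives
\begin{equation}\label{eq:pascal}
    N(n,a)=\sum_{j=1}^{n}N(j,a-1)\qquad\text{for } a\ge1 .
\end{equation}
We identify a coefficient tensor of mode size $p=g+1$ with the polynomial that it defines in the monomial basis.
All statements concern this tensor only.
They therefore hold for any other dictionary $\Psi_1,\ldots,\Psi_p$ if $x_k^m$ is read as a name for $\Psi_{m+1}(x_k)$.

\subsection{The Tensor Train Format}

A \emph{tensor train representation} of $u$ with ranks $r_0=1,r_1,\ldots,r_{d-1},r_d=1$ is a factorization
\[
    u=C_1(x_1)\cdots C_d(x_d),
\]
where $C_k$ is an $r_{k-1}\times r_k$ matrix of polynomials in $x_k$ of degree at most $g$.
The entries of the row $v_k=C_1\cdots C_k$ and of the column $w_k=C_{k+1}\cdots C_d$ are the \emph{interface polynomials}.
They satisfy
\begin{equation}\label{eq:cut}
    u=\sum_{l=1}^{r_k}v_{k,l}(x_1,\ldots,x_k)\,w_{k,l}(x_{k+1},\ldots,x_d).
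\end{equation}

\begin{definition}\label{def:block}
    A representation is \emph{block-sparse} if each set $\{1,\ldots,r_k\}$ is partitioned into possibly empty sets $\mathcal S_{k,0},\ldots,\mathcal S_{k,g}$, with $\mathcal S_{0,0}=\mathcal S_{d,g}=\{1\}$, such that the following holds.
    The entries of $C_k$ in the block $\mathcal S_{k-1,a'}\times\mathcal S_{k,a}$ are scalar multiples of $x_k^{a-a'}$ if $a'\le a$, and zero otherwise.
    The \emph{block sizes} are $\rho_{k,a}=|\mathcal S_{k,a}|$.
\end{definition}

Multiplying out shows that for $l\in\mathcal S_{k,a}$ the polynomials $v_{k,l}$ and $w_{k,l}$ are homogeneous of degrees $a$ and $g-a$.
Thus Definition~\ref{def:block} describes the format of~\cite[Theorem~3.2]{GST21}, where $a$ is written $\tilde g$.

\section{Theoretical Foundation}\label{sec:theory}

\subsection{Block Sparse Tensor Trains}

The block sizes can be read off from the polynomial itself.
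For $0\le k\le d$ expand $u\in W_g^d$ in the monomials $x^\beta=x_{k+1}^{\beta_{k+1}}\cdots x_d^{\beta_d}$ and set
\[
    u=\sum_\beta u_\beta(x_1,\ldots,x_k)\,x^\beta,
    \qquad
    U_{k,a}=\langle u_\beta : |\beta|=g-a\rangle .
\]
The elements of $U_{k,a}$ are homogeneous of degree $a$.

\begin{lemma}\label{lem:blocks}
    Every $u\in W_g^d\setminus\{0\}$ has a block-sparse representation with $\rho_{k,a}=\dim U_{k,a}$ for all $k$ and $a$.
    No representation has a smaller rank, and no block-sparse representation has a smaller block.
\end{lemma}
\begin{proof}
    Expanding in $x_k$ gives $u_\beta=\sum_m u_{(m,\beta)}x_k^m$, so that
    \[
        U_{k,a}\subseteq\sum_{a'\le a}U_{k-1,a'}\,x_k^{a-a'} .
    \]
    Let the row $v_k$ list bases of $U_{k,0},\ldots,U_{k,g}$, with $v_0=(1)$ and $v_d=(u)$.
    The inclusion says that $v_k=v_{k-1}C_k$ for a matrix $C_k$ as in Definition~\ref{def:block}.
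    Hence $u=C_1\cdots C_d$.

    For any other representation, compare the coefficients of $x^\beta$ in~\eqref{eq:cut}.
    This shows that the span of the $v_{k,l}$ contains $\bigoplus_aU_{k,a}$.
    In the block-sparse case only the indices $l\in\mathcal S_{k,a}$ contribute to $U_{k,a}$.
\end{proof}

A representation can always be enlarged by zeros, so upper bounds refer to block-sparse representations of minimal rank.
By the lemma, all of these have the block sizes $\rho_{k,a}=\dim U_{k,a}$, which we call the block sizes of $u$.

\subsection{Variable Locality}

\begin{definition}
    Let $K\ge0$ be an integer.
    A polynomial has \emph{variable locality} $K$ if $|i-j|\le K$ whenever $x_i$ and $x_j$ occur together in one of its monomials.
\end{definition}

In~\cite{GST21} this condition is placed on the symmetric tensor $B$ of $u$.
The two versions agree, because $B(\ell_1,\ldots,\ell_g)$ is a positive multiple of the coefficient of $x_{\ell_1}\cdots x_{\ell_g}$.

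\begin{theorem}[{\cite[Theorem~3.4]{GST21}}]\label{thm:main}
    Let $u\in W_g^d\setminus\{0\}$ have variable locality $K$ and let $1\le k\le d-1$.
    Then $\rho_{k,0},\rho_{k,g}\le1$, and for $a,b\ge1$ with $a+b=g$,
    \begin{equation}\label{eq:main}
        \rho_{k,a}\le\sum_{\ell=1}^{K}\min\left\{\binom{K-\ell+a-1}{K-\ell},\binom{\ell+b-2}{\ell-1}\right\}.
    \end{equation}
\end{theorem}
\begin{proof}
    The space $U_{k,0}$ consists of constants and $U_{k,g}$ has a single generator.
    This proves the first claim.

    Fix any $t\in\{0,\ldots,K\}$.
    At most $N(t,b)$ of the generators $u_\beta$ of $U_{k,a}$ belong to monomials $x^\beta$ whose variables all have index at most $k+t$.
    Every other $x^\beta$ contains a variable of index greater than $k+t$, so by locality its coefficient $u_\beta$ involves only the $x_i$ with $k+t-K<i\le k$.
    These coefficients all lie in one space of dimension at most $N(K-t,a)$, and therefore
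    \begin{equation}\label{eq:two}
        \rho_{k,a}\le N(t,b)+N(K-t,a).
    \end{equation}

    It remains to choose $t$.
    By~\eqref{eq:pascal} the right-hand side of~\eqref{eq:two} equals
    \[
        \sum_{\ell=1}^{t}N(\ell,b-1)+\sum_{\ell=t+1}^{K}N(K-\ell+1,a-1).
    \]
    Here $N(\ell,b-1)=\binom{\ell+b-2}{\ell-1}$ is nondecreasing in $\ell$, and $N(K-\ell+1,a-1)=\binom{K-\ell+a-1}{K-\ell}$ is nonincreasing.
    So the $\ell\in\{1,\ldots,K\}$ for which the first is smaller form an initial segment.
    Taking $t$ to be its length gives~\eqref{eq:main}.
\end{proof}

\begin{remark}
    The outer block sizes are written as $\rho_{k,0}=\rho_{k,g}=1$ in~\cite{GST21}.
    In a minimal representation they can vanish; for instance, $u=x_1^g$ has $\rho_{k,0}=0$.
    To obtain equality, fill an empty outer block by adding a zero column to $C_k$ and a zero row to $C_{k+1}$.
    This changes neither $u$ nor any other block size.
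\end{remark}

\begin{remark}\label{rmk:min}
    No choice of $t$ can beat the termwise minimum, so the right-hand side of~\eqref{eq:main} is exactly
    \[
        M_K(a,b):=\min_{\substack{s,t\ge0\\ s+t=K}}\bigl(N(s,a)+N(t,b)\bigr).
    \]
    The optimal $t$ has a counterpart in~\cite{GST21}: it is the place where the diagonal blocks of the staircase turn from tall to wide.
    The saving comes from the fact that~\eqref{eq:two} holds for every $t$ directly by the definition of locality.
    The staircase therefore never has to be built, and its blocks need be neither counted nor ranked.
\end{remark}

\begin{example}\label{ex:quartic}
    Let $g=4$, $K=3$ and $a=b=2$, and take $t=1$.
    Apart from the coefficient of $x_{k+1}^2$, every generator of $U_{k,2}$ lies in $\langle x_{k-1}^2,\,x_{k-1}x_k,\,x_k^2\rangle$.
    Hence $\rho_{k,2}\le1+3$, in agreement with the value $1+2+1$ of~\eqref{eq:main}.
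    The five block sizes are bounded by $(1,3,4,3,1)$ for every $d$.
\end{example}

\section{Further Rank Bounds}\label{sec:further}

\subsection{Exact Block Sizes}

It is remarked in~\cite{GST21} that the blocks are smaller near the ends of the train, but the precise values are not given there.
It turns out that one only has to combine~\eqref{eq:main} with the two dimension counts that hold without locality~\cite[Theorem~3.3]{GST21}.
Behind the proof is the classical link between generic ranks and matchings~\cite{Edm67}, which is also used in~\cite{Kat26}.
In our case the matching can be written down.

\begin{proposition}\label{prop:sharp}
    Let $1\le k\le d-1$ and $a,b\ge1$ with $a+b=g$.
    The largest value of $\rho_{k,a}$ among the nonzero $u\in W_g^d$ of variable locality $K$ is
    \[
        R=\min\{N(k,a),\,N(d-k,b),\,M_K(a,b)\}.
    \]
    Almost every such $u$ attains these values for all $k$ and $a$ at once.
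\end{proposition}
\begin{proof}
    The space $U_{k,a}$ has $N(d-k,b)$ generators and lies in a space of dimension $N(k,a)$.
    Together with~\eqref{eq:two} this gives $\rho_{k,a}\le R$.

    For the converse we may assume $R\ge1$.
    List the monomials of degree $a$ in $x_1,\ldots,x_k$ as $f_1,f_2,\ldots$ so that their smallest variable index is nonincreasing.
    List those of degree $b$ in $x_{k+1},\ldots,x_d$ as $h_1,h_2,\ldots$ so that their largest variable index is nondecreasing.
    Both lists have at least $R$ members.
    The polynomial
    \[
        u=\sum_{i=1}^{R}f_i\,h_{R+1-i}
    \]
    has $U_{k,a}=\langle f_1,\ldots,f_R\rangle$ and thus $\rho_{k,a}=R$.

    To check its locality, let $k-s$ and $k+1+t$ be the smallest and the largest variable index in the $i$-th term.
    All monomials of degree $a$ in $x_{k-s+1},\ldots,x_k$ precede $f_i$, and all monomials of degree $b$ in $x_{k+1},\ldots,x_{k+t}$ precede $h_{R+1-i}$.
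    Hence
    \[
        N(s,a)+N(t,b)\le(i-1)+(R-i)<M_K(a,b).
    \]
    Since $N$ is nondecreasing in its first argument, this forces $s+t<K$.
    The two indices therefore differ by $s+t+1\le K$.

    Finally, $\dim U_{k,a}$ is the rank of a matrix of coefficients of $u$.
    We have shown that one of its $R\times R$ minors is a nonzero polynomial on the linear space of all $u\in W_g^d$ with locality $K$.
    This minor vanishes only on a null set, and there are finitely many pairs $(k,a)$.
\end{proof}

\begin{example}
    In Example~\ref{ex:quartic} let $d\ge6$.
    The generic values of $(\rho_{k,1},\rho_{k,2},\rho_{k,3})$ are $(1,1,1)$ for $k=1$, then $(2,3,3)$ for $k=2$, and $(3,4,3)$ for $3\le k\le d-3$.
    The other end follows by reflection.
\end{example}

\subsection{Polynomials of Bounded Degree}

Let $u=u^{(0)}+\cdots+u^{(g)}$ with $u^{(j)}\in W_j^d$.
The augmented format of~\cite[Section~4]{GST21} stores $u$ as the block-sparse train of its homogenization
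\[
    \hat u=\sum_{j=0}^{g}u^{(j)}\,x_{d+1}^{g-j}\in W_g^{d+1}.
\]
The new variable may interact with all others, so $\hat u$ need not inherit the locality of $u$.
The following bound is stated there with a pointer to the staircase argument.
In our proof it costs one more variable in the first count.

\begin{proposition}
    Let $u\ne0$ have degree at most $g$ and variable locality $K$.
    For $1\le k\le d$ and $a,b\ge1$ with $a+b=g$, the block sizes of $\hat u$ satisfy
    \[
        \rho_{k,a}\le1+\sum_{\ell=1}^{K}\min\left\{\binom{K-\ell+a-1}{K-\ell},\binom{\ell+b-1}{\ell}\right\}.
    \]
\end{proposition}
\begin{proof}
    Fix $t\in\{0,\ldots,K\}$.
    At most $N(t+1,b)$ monomials $x^\beta$ of degree $b$ use only $x_{d+1}$ and variables of index at most $k+t$.
    Every other one contains some $x_j$ with $k+t<j\le d$, so its coefficient involves only the $x_i$ with $k+t-K<i\le k$.
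    With~\eqref{eq:pascal} we obtain
    \[
        \rho_{k,a}\le N(t+1,b)+N(K-t,a)
        =1+\sum_{\ell=1}^{t}\binom{\ell+b-1}{\ell}+\sum_{\ell=t+1}^{K}\binom{K-\ell+a-1}{K-\ell}.
    \]
    The first summand is nondecreasing in $\ell$ and the second is nonincreasing, so $t$ can be chosen as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

The locality bound of~\cite{GST21} follows from the two-term estimate~\eqref{eq:two}, which counts the monomials in $s$ variables to the left of a cut and in $t$ variables to its right, with $s+t=K$.
The same count covers the augmented format.
For homogeneous polynomials, Proposition~\ref{prop:sharp} gives the smallest block sizes with which an ansatz class contains every polynomial of a given degree and locality.

\end{document}
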